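# A rounding proof of the restricted eigenvalue property for corrupted Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex estimators for sparse models with outliers are analysed under an augmented restricted eigenvalue condition, which couples the parameter with a corruption vector. Thompson and Dalalyan (2018) established this condition for correlated, possibly contaminated, Gaussian designs. We give a short elementary proof of their theorems, for vectors and for matrices, with the same assumptions and probabilities and with better constants. A Chernoff bound is summed over a lattice, and random rounding extends the result to the whole space. No Gaussian comparison inequality, concentration theorem, singular value estimate or peeling argument is used.

## 1. Introduction

When a linear model has more parameters than observations, guarantees for $\ell_1$-penalized estimators require the design $X\in\mathbb R^{n\times p}$ to be well conditioned on nearly sparse vectors. This is the restricted eigenvalue (RE) condition of [3]. Raskutti, Wainwright and Yu [13] verified it for correlated Gaussian designs.

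If some observations are outliers, one can estimate a sparse corruption vector $\theta\in\mathbb R^n$ together with the parameter $b\in\mathbb R^p$ [1, 11]. The analysis then calls for a lower bound on $\|Xb/\sqrt n-\theta\|_2$ that is uniform in $(b,\theta)$. Thompson and Dalalyan [15] proved such a bound. They expand the square, control the quadratic term by Gordon's inequality and the cross term by the Sudakov–Fernique inequality, apply Gaussian concentration twice, and peel over two radii.

The purpose of this note is to prove their result without these tools. The square need not be expanded: for fixed $(b,\theta)$, the vector $Xb/\sqrt n-\theta$ is Gaussian, and its squared norm has an explicit Laplace transform. A weighted union bound then covers a lattice, and every other point is an average of nearby lattice points. The proof consists of three short lemmas and quotes no result from the literature.

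The rounding device is not new. We take the $\ell_1$-weighted lattice, and unbiased rounding onto it, from the work of Barron and coauthors on penalized likelihood [2, 5]. Section 5 discusses this and other related work.

## 2. Notations and definitions

For a matrix $A$ with $n$ rows, put $A^{(n)}=A/\sqrt n$. We write $A_{i,\bullet}$ and $A_{\bullet,j}$ for rows and columns, $\|A\|$ for the operator norm, and $[A;B]$ for vertical concatenation. The Frobenius norm is $\|A\|_{2,2}$, and
$$\|A\|_{1,1}=\sum_i\|A_{i,\bullet}\|_1,\qquad \|A\|_{2,1}=\sum_i\|A_{i,\bullet}\|_2 .$$
For $A\succeq0$, the pseudo-inverse of $A^{1/2}$ is $A^{\dagger/2}$.

**Definition 1 (Augmented RE condition).** Fix $c>1$, $\gamma>0$ and a number of columns $q\ge1$. A matrix $A\in\mathbb R^{n\times p}$ satisfies $\mathrm{RE}_{s,o}(c,\gamma)$ with constant $\kappa>0$ if
$$\|AB-\Theta\|_{2,2}\ge\kappa\,\|[B;\Theta]\|_{2,2}$$
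for every $[B;\Theta]\in\mathbb R^{(p+n)\times q}$ such that, for some set $J$ of $s$ entries and some set $O$ of $o$ rows,
$$\gamma\|B_{J^c}\|_{1,1}+\|\Theta_{O^c,\bullet}\|_{2,1}\le c\,\big(\gamma\|B_J\|_{1,1}+\|\Theta_{O,\bullet}\|_{2,1}\big).\tag{1}$$

For $q=1$ this is Definition 1 of [15]. For $q=p$ it implies Definition 2 of that paper.

## 3. Motivating examples

**Example 1 (Robust Lasso).** One observes $y=X^{(n)}b^*-\theta^*+\text{noise}$, with $b^*$ and $\theta^*$ sparse. The estimator of [11] penalizes the $\ell_1$-norms of both unknowns. Its error is controlled through Definition 1 with $q=1$.

**Example 2 (Robust precision matrix estimation).** One observes a Gaussian sample in which a few rows have been altered. The estimator of the inverse covariance matrix in [1] is analysed under the matrix form of the condition, with $q=p$. Here the design itself is corrupted.

## 4. Main results

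We work in the model of [15].

**Assumption 1 (Random contamination model).** The design is $X=Y+E_R+E_D$. The matrices $Y$ and $E_R$ are independent, with i.i.d. rows of laws $\mathcal N_p(0,\Sigma)$ and $\mathcal N_p(0,\Sigma_E)$ respectively. The matrix $E_D$ is arbitrary. Unless $E_D=0$, the matrix $\Sigma$ is invertible.

The rows of $X_R=Y+E_R$ are thus i.i.d. $\mathcal N_p(0,\Sigma_S)$, where $\Sigma_S=\Sigma+\Sigma_E$. Put
$$\varrho=\max_j(\Sigma_S)_{jj}^{1/2},\qquad \eta=\big\|E_D^{(n)}\Sigma_S^{\dagger/2}\big\|.$$

**Theorem 1 (The vector case).** *Under Assumption 1, let $n\ge208$. With probability at least $1-2e^{-n/297}$, every $[b;\theta]\in\mathbb R^{p+n}$ satisfies*
$$\|X^{(n)}b-\theta\|_2\ge(0.44-\eta)\big\|[\Sigma_S^{1/2}b;\theta]\big\|_2-33\varrho\|b\|_1\sqrt{\frac{\log p}{n}}-33\|\theta\|_1\sqrt{\frac{\log n}{n}} .$$

**Theorem 2 (The matrix case).** *On the same event, every $q\ge1$ and $[B;\Theta]\in\mathbb R^{(p+n)\times q}$ satisfy*
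$$\|X^{(n)}B-\Theta\|_{2,2}\ge(0.44-\eta)\big\|[\Sigma_S^{1/2}B;\Theta]\big\|_{2,2}-33\varrho\|B\|_{1,1}\sqrt{\frac{\log p}{n}}-33\|\Theta\|_{2,1}\sqrt{\frac{\log n}{n}} .$$

When $p\ge2$, both theorems hold with $0.78$ in place of $0.44$. They imply Theorems 1 and 2 of [15], whose three constants are $0.24$, $36$ and $33$. The RE condition follows as in that paper.

**Corollary 1 (The augmented RE condition).** *In the setting of Theorem 2, suppose that $\kappa=1\wedge\sigma_{\min}(\Sigma_S)^{1/2}$ is positive, and that*
$$\kappa'=(0.44-\eta)\kappa-33(1+c)\,\frac{\gamma\sqrt s+\sqrt o}{\sqrt n}\Big(\frac{\varrho\sqrt{\log p}}{\gamma}\vee\sqrt{\log n}\Big)>0 .$$
*Then, on the same event, $X^{(n)}$ satisfies $\mathrm{RE}_{s,o}(c,\gamma)$ with constant $\kappa'$.*

*Proof.* By (1) and the Cauchy–Schwarz inequality,
$$\gamma\|B\|_{1,1}+\|\Theta\|_{2,1}\le(1+c)(\gamma\sqrt s+\sqrt o)\,\|[B;\Theta]\|_{2,2}.$$
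Also $\|[\Sigma_S^{1/2}B;\Theta]\|_{2,2}\ge\kappa\|[B;\Theta]\|_{2,2}$. Substitute both bounds into Theorem 2. ∎

## 5. Consequences and comparison with earlier work

### 5.1 Augmented RE bounds

Corollary 1 supplies the design condition for both examples. As in [15], it does not require the number of outliers to be bounded in terms of the sparsity.

The earlier proofs known to us all rest on a theorem about random matrices or suprema of random processes.

- Nguyen and Tran [11] use singular value and incoherence bounds.
- Dalalyan and Thompson [7, Theorem 2] refine the argument of [15]. They still bound the quadratic and cross terms separately, using Gordon's and Chevet's inequalities, concentration and peeling. Minsker, Ndaoud and Wang [10] prove sub-Gaussian versions of these two bounds.
- Foygel and Mackey [8] treat the augmented matrix as a whole, on cones and for standard Gaussian designs, by Gaussian process methods.
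- Chen and Liu [6] prove a deviation inequality for the augmented matrix on general sets. It relies on generic chaining and has unspecified constants.

These works contain results that we do not recover. For instance, [7] proves an incoherence property, and for large $n$ it gives smaller coefficients for the $\ell_1$-norms.

### 5.2 Origin of the method

The closest technique is in Chatterjee and Barron [5, Section II], which builds on [2]. To obtain risk bounds for penalized likelihood, they weight a lattice exponentially in the $\ell_1$-norm and round without bias to the vertices of a lattice cube. Livshyts [9], following joint work with Klartag, uses random rounding and the identity (8) below to bound smallest singular values.

Rudelson and Zhou [14] and Oliveira [12] derive RE bounds from a related device, Maurey's random sampling. They reduce the problem to a uniform bound over sparse vectors, which needs its own proof. Rounding onto a countable set removes that stage.

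Lemma 1 is a standard Chernoff bound for a noncentral chi-square variable (compare [4]), and the passage from vectors to matrices follows [15]. Our contribution is to show that these elementary pieces suffice for the full augmented bound.

## 6. General versions of the main theorems

For an integer $d\ge1$, let $w_d=\sqrt{2\log d/n}$. For $v=[b;\theta]\in\mathbb R^{p+n}$, define the seminorms
$$N(v)=\big\|[\Sigma_S^{1/2}b;\theta]\big\|_2,\qquad W(v)=\varrho\,w_p\|b\|_1+w_n\|\theta\|_1 .$$

**Theorem 3 (The vector case).** *Under Assumption 1, let $n\ge10$ and $t>0$. With probability at least $1-2e^{-nt^2/2}$, every $v=[b;\theta]$ satisfies*
$$\|X^{(n)}b-\theta\|_2\ge(0.55-t-\eta)N(v)-\sqrt{2N(v)W(v)}\tag{2}$$
*and, if $p\ge2$, also*
$$\|X^{(n)}b-\theta\|_2\ge(1-1.75\,t-\eta)N(v)-2.5\sqrt{N(v)W(v)} .\tag{3}$$

**Theorem 4 (The matrix case).** *On the same event, every $a>0$, $q\ge1$ and $[B;\Theta]\in\mathbb R^{(p+n)\times q}$ satisfy*
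$$\|X^{(n)}B-\Theta\|_{2,2}\ge C\,\big\|[\Sigma_S^{1/2}B;\Theta]\big\|_{2,2}-a\varrho\,w_p\|B\|_{1,1}-a\,w_n\|\Theta\|_{2,1}$$
*with $C=0.55-t-\frac1{2a}-\eta$. If $p\ge2$, one may also take $C=1-1.75\,t-\frac{25}{16a}-\eta$.*

Theorems 1 and 2 follow from Theorem 4 with $t=\sqrt{2/297}<0.083$ and $a=23$. Indeed,
$$23\sqrt2<33,\qquad 0.55-0.083-\tfrac1{46}>0.44,\qquad 1-1.75\cdot0.083-\tfrac{25}{368}>0.78 .$$

Theorem 4 also contains the general Theorems 3 and 4 of [15], for all values of their parameters $\epsilon\in(0,3/4)$ and $\alpha,\beta,\sigma,\tau>0$. To see this, set
$$\rho=(1+\tau)(1+1/\sigma),\qquad \mu=1-\frac{3/4-\epsilon}{\sqrt2},\qquad t=\frac{(1+\tau)\mu}{\sigma}.$$
Those theorems concern $n\ge10\vee(2\log 2)/t^2$ and hold with probability at least $1-2e^{-nt^2/2}$. Their two penalty coefficients are $\rho(\sqrt2+\alpha)\varrho w_p$ and $\rho\beta w_n$, and their leading constant is
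$$\mathsf C_n=\rho(1-\mu)\big(1-e^{-n\epsilon^2/2}\big)-(\rho-1)-\frac1{2\alpha}-\frac1{2\beta}-\eta .$$
Take $a=\alpha\wedge\beta$. Since $\rho>1$, our penalty coefficients are no larger than theirs. Moreover,
$$\rho(1-\mu)-(\rho-1)=1-\rho\mu\le1-\mu-t<\frac{3}{4\sqrt2}-t<0.55-t,$$
so $\mathsf C_n\le0.55-t-\frac1{2a}-\eta$. In the matrix case, [15] uses $\|\Sigma_S^{1/2}B\|_{2,2}\vee\|\Theta\|_{2,2}$, which is at most our joint norm. This gives both theorems when $\mathsf C_n>0$, and they are trivial otherwise.

## 7. Outline of the proofs

After removing $E_D$, we study $M=[X_R^{(n)},\,-I_n]$, which satisfies $\mathbb E\|Mv\|_2^2=N(v)^2$. There are three steps.

1. For fixed $v$, the event $\|Mv\|_2<(1-r)N(v)$ has probability at most $e^{-nr^2}$. This estimate already accounts for the interaction between $b$ and $\theta$.
2. At each point $z$ of a lattice we take $r^2=\frac32t^2+W(z)$. The failure probabilities then sum to a product of geometric series. All $\ell_1$-radii are covered at once, so no peeling is needed.
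3. We round an arbitrary $v$ to a random lattice point $z$ with mean $v$. No coordinate changes sign, so $W(z)$ has mean exactly $W(v)$. The total variance is at most $W(v)$. Averaging the lattice inequality gives the result at $v$.

## References

[1] S. Balmand and A. S. Dalalyan (2015). Convex programming approach to robust estimation of a multivariate Gaussian model. arXiv:1512.04734.

[2] A. R. Barron, C. Huang, J. Q. Li and X. Luo (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere University Press.

[3] P. J. Bickel, Y. Ritov and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–1732.

[4] L. Birgé (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes 36, 113–133.

[5] S. Chatterjee and A. Barron (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.

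[6] J. Chen and Y. Liu (2017). Stable recovery of structured signals from corrupted sub-Gaussian measurements. arXiv:1709.05827.

[7] A. S. Dalalyan and P. Thompson (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. *NeurIPS* 32. arXiv:1904.06288.

[8] R. Foygel and L. Mackey (2013). Corrupted sensing: novel guarantees for separating structured signals. arXiv:1305.2524.

[9] G. V. Livshyts (2018). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. arXiv:1811.07038.

[10] S. Minsker, M. Ndaoud and L. Wang (2022). Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.

[11] N. H. Nguyen and T. D. Tran (2013). Robust Lasso with missing and grossly corrupted observations. *IEEE Trans. Inform. Theory* 59, 2036–2058.

[12] R. I. Oliveira (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

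[13] G. Raskutti, M. J. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11, 2241–2259.

[14] M. Rudelson and S. Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59, 3434–3447.

[15] P. Thompson and A. S. Dalalyan (2018). Restricted eigenvalue property for corrupted Gaussian designs. arXiv:1805.08020.

## 8. Proof of Theorems 3 and 4

We may assume $e^{-nt^2/2}\le1/2$, since otherwise there is nothing to prove. Either $E_D=0$ or $\Sigma_S$ is invertible, and in both cases $\|E_D^{(n)}b\|_2\le\eta N(v)$. It therefore suffices to prove (2) and (3) with $\eta=0$ and with left-hand side $\|Mv\|_2$, where $M=[X_R^{(n)},\,-I_n]$.

If $\varrho=0$, then $X_R=0$ almost surely and $\|Mv\|_2=N(v)$. Otherwise we replace $(X_R,b)$ by $(X_R/\varrho,\varrho b)$ and assume $\varrho=1$. Then $N(v)=\|Tv\|_2$, where every column of $T=\operatorname{diag}(\Sigma_S^{1/2},I_n)$ has norm at most $1$.

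Sections 8.1–8.3 prove Theorem 3 for $p\ge2$. For $p=1$ the mesh $w_p$ vanishes, and the Appendix gives the adjustment.

### 8.1 Bound for a fixed vector

**Lemma 1.** *For every $v\in\mathbb R^{p+n}$ and $r>0$,*
$$\mathbb P\big(\|Mv\|_2<(1-r)N(v)\big)\le e^{-nr^2},\qquad \mathbb P\big(\|Mv\|_2>(1+r)N(v)\big)\le e^{-nr^2/2}.$$

*Proof.* If $N(v)=0$, then $Mv=0$ almost surely. So let $N(v)=1$ and put $h=\|\Sigma_S^{1/2}b\|_2^2=1-\|\theta\|_2^2$. The coordinates of $Mv$ are independent, with laws $\mathcal N(-\theta_i,h/n)$. For $\lambda>-1$, Gaussian integration and the inequality $e^y\ge1+y$ give
$$\mathbb E\,e^{-n\lambda\|Mv\|_2^2/2}=\Big[(1+\lambda h)\exp\Big(\frac{\lambda(1-h)}{1+\lambda h}\Big)\Big]^{-n/2}\le(1+\lambda)^{-n/2}.$$
Given $u>0$, choose $\lambda=u^{-2}-1$. By Markov's inequality,
$$\mathbb P\big(\lambda\|Mv\|_2^2\le\lambda u^2\big)\le\exp\Big\{n\Big(\log u+\frac{1-u^2}2\Big)\Big\}.$$
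For the first claim we may assume $r<1$. Take $u=1-r$, so that $\lambda>0$, and use $\log(1-r)\le-r-r^2/2$. For the second, take $u=1+r$, so that $\lambda<0$, and use $\log(1+r)\le r$. ∎

### 8.2 Bound on a lattice

Let $\Lambda=w_p\mathbb Z^p\times w_n\mathbb Z^n$ and $D=1+t+w_p$.

**Lemma 2.** *With probability at least $1-2e^{-nt^2/2}$, every column of $M$ has norm at most $D$, and*
$$N(z)\le\|Mz\|_2+N(z)\sqrt{\tfrac32t^2+W(z)}\qquad\text{for all }z\in\Lambda.\tag{4}$$

*Proof.* The last $n$ columns of $M$ have norm $1$. By Lemma 1 applied to coordinate vectors, the probability that one of the first $p$ columns has norm above $D$ is at most
$$p\,e^{-n(t+w_p)^2/2}\le e^{-nt^2/2}.$$

For $z=[w_pk;w_nl]\in\Lambda$, we have $e^{-nW(z)}=p^{-2\|k\|_1}n^{-2\|l\|_1}$. For $d\ge2$,
$$\sum_{k\in\mathbb Z^d}d^{-2\|k\|_1}=\Big(1+\frac2{d^2-1}\Big)^d\le e^{2d/(d^2-1)}.$$
Since $p\ge2$ and $n\ge10$, it follows that
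$$\sum_{z\in\Lambda\setminus\{0\}}e^{-nW(z)}\le e^{4/3+20/99}-1<4.\tag{5}$$
Apply Lemma 1 to each nonzero $z\in\Lambda$ with $r^2=\frac32t^2+W(z)$. By (5), the probability that (4) fails is at most $4e^{-3nt^2/2}\le e^{-nt^2/2}$. ∎

### 8.3 Lifting to $\mathbb R^{p+n}$

From now on, $M$ is a fixed matrix with the two properties in Lemma 2.

**Lemma 3.** *For every $v\in\mathbb R^{p+n}$, writing $N=N(v)$ and $W=W(v)$,*
$$N\le\|Mv\|_2+D\sqrt W+\sqrt{N^2+W}\,\sqrt{\tfrac32t^2+W}.\tag{6}$$

*Proof.* Let $\delta_j\in\{w_p,w_n\}$ be the mesh of $\Lambda$ in coordinate $j$. Write $v_j=\delta_j(k_j+f_j)$ with $k_j\in\mathbb Z$ and $0\le f_j<1$. Define a random point $z\in\Lambda$ by $z_j=\delta_j(k_j+\xi_j)$, where the $\xi_j$ are independent Bernoulli variables with means $f_j$. Expectations in this proof refer to $z$ only.

Clearly $\mathbb Ez=v$. The two possible values of $z_j$ do not have opposite signs, so $\mathbb E|z_j|=|v_j|$. The distance from $v_j$ to $\delta_j\mathbb Z$ is $\delta_j\min(f_j,1-f_j)$, and it is at most $|v_j|$ because $0\in\delta_j\mathbb Z$. Hence $\operatorname{Var}z_j=\delta_j^2f_j(1-f_j)\le\delta_j|v_j|$. Summing over $j$,
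$$\mathbb E\,W(z)=W,\qquad\sum_j\operatorname{Var}z_j\le W.\tag{7}$$
By independence, every matrix $A$ with $p+n$ columns satisfies
$$\mathbb E\|Az\|_2^2=\|Av\|_2^2+\sum_j\|A_{\bullet,j}\|_2^2\operatorname{Var}z_j.\tag{8}$$
Taking $A=M$ and $A=T$ gives
$$\mathbb E\|Mz\|_2\le\|Mv\|_2+D\sqrt W,\qquad \mathbb E\,N(z)^2\le N^2+W.$$
Now average (4). By convexity of $N(\cdot)$ and the Cauchy–Schwarz inequality,
$$N\le\mathbb E\,N(z)\le\mathbb E\|Mz\|_2+\sqrt{\mathbb E\,N(z)^2}\,\sqrt{\tfrac32t^2+\mathbb E\,W(z)} .$$
Substituting (7) and the two preceding bounds gives (6). ∎

*Proof of Theorem 3 for $p\ge2$.* We first prove (3). It is trivial if $N(v)=0$, so by homogeneity let $N(v)=1$. Put $x=\sqrt{W(v)}$. We may assume $x\le0.4$, since otherwise the right side of (3) is negative. Because $w_p\|b\|_1\le x^2$, at least one of $w_p$ and $\|b\|_1$ is at most $x$.

If $w_p\le x$, then $D\le1+t+x$. Since $\sqrt{1+x^2}\le1.08$ and $\sqrt{3/2}\le1.25$, Lemma 3 gives
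$$\|Mv\|_2\ge1-(1+t+x)x-1.08\,(1.25\,t+x).\tag{9}$$
If $\|b\|_1\le x$, then $\|\theta\|_2\ge1-\|\Sigma_S^{1/2}b\|_2\ge1-x$, and the triangle inequality gives
$$\|Mv\|_2\ge\|\theta\|_2-D\|b\|_1\ge1-x-(1+t)x-x^2 .$$
So (9) holds in this case too.

As $x\le0.4$, the right side of (9) is at least $1-1.75\,t-2.48\,x$. This proves (3). To obtain (2), multiply (3), still with $\eta=0$, by $0.55$, and use $0.55\cdot1.75<1$ and $0.55\cdot2.5<\sqrt2$. ∎

### 8.4 Final details: proof of Theorem 4

The claim is trivial if $C\le0$, so let $C>0$. For all $N,W\ge0$,
$$\sqrt{2NW}\le\frac N{2a}+aW,\qquad 2.5\sqrt{NW}\le\frac{25N}{16a}+aW.$$
By Theorem 3, each column $v^j=[B_{\bullet,j};\Theta_{\bullet,j}]$ therefore satisfies
$$C\,N(v^j)\le\|X^{(n)}B_{\bullet,j}-\Theta_{\bullet,j}\|_2+a\,W(v^j).$$
Take Euclidean norms over $j\le q$. The vector $(W(v^j))_{j\le q}$ is a weighted sum of the rows of $B$ and $\Theta$, taken entrywise in absolute value. Its norm is thus at most $\varrho w_p\|B\|_{2,1}+w_n\|\Theta\|_{2,1}$. Since $\|B\|_{2,1}\le\|B\|_{1,1}$, the theorem follows. ∎

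## 9. Appendix: the case $p=1$

We prove (2), keeping the reductions made at the start of Section 8. Now $D=1+t$, $N(v)^2=b^2+\|\theta\|_2^2$ and $W(v)=w_n\|\theta\|_1$. The case $b=0$ is trivial, so by homogeneity it suffices to consider $v=[1;\theta]$. Write $N=N(v)\ge1$ and $W=W(v)$.

Take $\Lambda=\{1\}\times w_n\mathbb Z^n$. The sum in (5) is at most $e^{20/99}<4$, so Lemma 2 still holds. Lemma 3 holds for $v=[1;\theta]$ with the same proof, rounding only $\theta$.

If $N\ge3$, the triangle inequality gives (2) directly:
$$\|Mv\|_2\ge\sqrt{N^2-1}-1-t\ge\frac{\sqrt8-1}{3}N-t\ge(0.55-t)N.$$

If $1\le N\le3$, we prove (3), which implies (2) as before. We may assume $W\le0.16N$, so that $\sqrt W\le0.4N$. By (6),
$$\|Mv\|_2\ge N-(1+t)\sqrt W-1.08N\big(1.25\,t+\sqrt W\big)\ge(1-1.75\,t)N-(1+1.08N)\sqrt W .$$
The inequality $1+1.08N\le2.5\sqrt N$ holds at $N=1$ and at $N=3$, hence on $[1,3]$ by concavity. This gives (3) and completes the proof of Theorem 3. ∎
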